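\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{On the continuum limit of t-SNE with exaggeration:\\ a Mumford--Shah problem and a universal tearing law}
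\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The t-SNE algorithm visualizes data by flattening it and by tearing it. The continuum energy recently proposed for t-SNE charges nothing for tearing, and has no minimizer when the dimension is reduced. We determine the large data limit of t-SNE \emph{minimizers} on sparse graphs, for data of dimension $d\geq3$, when the attraction is multiplied by an exaggeration factor $\alpha$. We treat the whole range $1\ll\alpha\ll h^{-2}$, where $h$ is the graph bandwidth, and show that it is governed by the single number $\beta=h\alpha\log\alpha$.

If $\beta$ has a finite positive limit, the rescaled minimizers converge, along subsequences and up to translations of the clusters, to minimizers of a Mumford--Shah energy with a repulsion term. For a generic data density, the torn edges converge almost surely, along the full sequence, to a deterministic hypersurface. The cuts are therefore reproducible. If $\beta\to\infty$, the limit has no cuts, and in the plane it minimizes the continuum SNE energy. If $\beta\to0$, the cuts fill the domain and the fraction of torn edges is $(d-2+o(1))/(\alpha\log\alpha)$, whatever the density, the bandwidth and the embedding dimension.
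\end{abstract}

\tableofcontents

\section{Introduction}

The t-distributed Stochastic Neighbor Embedding (t-SNE) \cite{vdMH}, a heavy-tailed version of SNE \cite{HR}, turns data points $x_1,\dots,x_n\in\R^d$ into a picture $y_1,\dots,y_n\in\R^m$, usually with $m=2$. It builds a neighbor graph on the data and minimizes an energy in which graph neighbors attract and all pairs repel. When the data have more dimensions than the picture, some neighbors are torn apart, and users read the resulting gaps as boundaries between clusters. One would like to know where these cuts are made, how many there are, and whether a second sample would produce the same ones.

In practice the amount of tearing is controlled by the \emph{exaggeration} $\alpha$, a factor that multiplies the attraction. It was introduced for the first iterations of the optimization \cite{vdMH}, and for large data sets it is often kept on throughout \cite{KB}. B\"ohm, Berens and Kobak \cite{BBK} found empirically that increasing $\alpha$ trades clusters for continuous structure, and that UMAP and ForceAtlas2 resemble t-SNE with $\alpha\approx4$ and $\alpha\approx30$. Rigorous results on exaggeration mostly concern data that are already well clustered \cite{LS,AHK,CM}.

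For samples from a continuous density, reproducibility is a question about the limit $n\to\infty$. Auffinger and Fletcher \cite{AF} proved convergence of minimizers for dense graphs, with perplexity proportional to $n$. For sparse graphs, whose bandwidth $h$ tends to zero, Murray and Pickarski \cite{MP} showed that unscaled minimizers of the averaged energy have no bounded limit. They also proved that for $\alpha=h^{-2}$ the energy of a fixed smooth map converges. Calder, Huang, Murray and Pickarski \cite{CHMP} took $\alpha=1$, rescaled the picture, and computed the limiting energy of a fixed smooth map. Their energy has a minimizer when $d=m=1$, but is unbounded below when $d>m$, because slicing the domain costs nothing. They suggested that a term measuring the cuts is missing, and asked what the discrete embeddings converge to \cite[Lemma 4.3 and (P3)]{CHMP}. Haridas and Murray \cite{HM} likewise list the convergence of minimizers at realistic perplexities as an open problem.

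\subsection{Outline and summary of contributions}

We solve this problem for the exaggerated energy, for $d\geq3$, $m\geq2$ and $1\ll\alpha\ll h^{-2}$. The missing term is the weighted area of the cuts, with coefficient
\[\beta=\lim_{n\to\infty}h\,\alpha\log\alpha .\]
For planar pictures and the bandwidths given by the perplexity rule, the limit energy is
\[
\Ec_\beta[T]=\kappa_2\int_\Omega|\nabla T|^2\rho^{1-2/d}\,dx+\beta\kappa_1\int_{J_T}\rho^{1-1/d}\,d\Hd+\log\|\rho_Y\|^2_{L^2(\R^2)} .
\]
Here $\rho$ is the data density, $J_T$ is the jump set of the embedding map $T$, $\rho_Y$ is the density of the embedded data, and $\kappa_1,\kappa_2$ are moments of the graph kernel. The first two terms form a Mumford--Shah functional \cite{MS}, in which cuts are cheapest where the density is low. There are three regimes.
\begin{itemize}
\item For $\beta=\infty$, minimizers converge along subsequences to Sobolev maps. For $m=2$ these minimize the continuum energy that was derived in \cite{CHMP} for the original SNE algorithm (Theorem \ref{thm:main}).
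\item For $0<\beta<\infty$, minimizers converge along subsequences to minimizers of $\Ec_\beta$, where we allow clusters to drift infinitely far apart. The torn edges concentrate on the jump set (Theorem \ref{thm:main}). For a generic density this set is unique, so independent samples are asymptotically cut in the same place (Theorem \ref{thm:generic}). It has positive area when $\beta$ is small (Corollary \ref{cor:cuts}).
\item For $\beta=0$, the same functional describes a microstructure at the length scale $h\alpha\log\alpha$. The torn edges spread over the whole domain, and their fraction is
\[\frac{d-2+o(1)}{\alpha\log\alpha}\]
(Theorem \ref{thm:law}). Here $\alpha$ may grow arbitrarily slowly, so the law also holds for large fixed $\alpha$, with a relative error that vanishes as $\alpha\to\infty$ (Corollary \ref{cor:fixed}).
\end{itemize}
The default value $\alpha=1$ is not covered.

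Section \ref{sec:scaling} contains the estimates on the attraction and the repulsion. Section \ref{sec:min} treats $\beta>0$, Section \ref{sec:micro} treats $\beta=0$, and Section \ref{sec:conclusion} lists open problems.

Several of our tools come from the theory of free discontinuity problems. Morini and Negri \cite{MN} showed that logarithmically rescaled Perona--Malik energies on a lattice converge to a Mumford--Shah functional. Our bounds on the attraction follow the slicing method of Chambolle \cite{Ch}, Gobbino \cite{Go}, and Gobbino and Mora \cite{GM}. The passage from a random graph to a nonlocal energy follows Caroccia, Chambolle and Slep\v{c}ev \cite{CCS}, who treat scalar, uniformly bounded functions. Compactness up to piecewise translations appears in the work of Friedrich \cite{Fr}. The t-SNE problem differs from these in having no fidelity term or boundary condition. The picture is driven by a repulsion that is unbounded below, and it is this term that creates the cuts and determines their area.

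\section{Scaling limits of the exaggerated energy}\label{sec:scaling}

\subsection{t-SNE with exaggeration}

We use the graph model of \cite{CHMP}. Given bandwidths $h_i=\sigma(x_i)h$, let
\begin{equation}\label{eq:p}
p_{j|i}=\frac{\eta(|x_i-x_j|/h_i)}{\deg_i},\qquad \deg_i=\sum_{k\neq i}\eta(|x_i-x_k|/h_i).
\end{equation}
The perplexity rule corresponds asymptotically to $\sigma=\rho^{-1/d}$ \cite{MP}. The energy of a picture $Y=(y_1,\dots,y_n)$ is
\begin{equation}\label{eq:En}
E_n(Y)=\frac\alpha n\sum_{i\neq j}p_{j|i}\log(1+|y_i-y_j|^2)+\log\Big(\frac1{n^2}\sum_{i\neq j}\frac1{1+|y_i-y_j|^2}\Big).
\end{equation}
For $\alpha=1$ this is the Kullback--Leibler divergence of t-SNE up to a constant. For $\alpha>1$ its gradient is the exaggerated t-SNE gradient. We call $Y^n$ \emph{almost minimizers} if $E_n(Y^n)-\inf E_n\to0$.

To guess the scaling, put $y_i=LT(x_i)$. Where $T$ is smooth, the attraction is of order $\alpha L^2h^2$, while the repulsion behaves like $-2\log L$. A jump of $T$ is crossed by a fraction of order $h$ of the edges, each of which costs about $\alpha\log L^2$. This leads us to define
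\begin{equation}\label{eq:scales}
L=\frac1{h\sqrt\alpha},\qquad \beta_n=h\alpha\log\alpha,\qquad\text{so that}\qquad L=\frac{\sqrt\alpha\log\alpha}{\beta_n}.
\end{equation}
When $\beta_n$ is of order one, ordinary edges have length about $\alpha^{-1/2}$ in the picture, and edges across a jump have length roughly $\alpha^{1/2}$. We call an edge \emph{torn} if it is longer than $\alpha^{1/4}$, and record the torn edges in the measure
\begin{equation}\label{eq:tau}
\tau_n=\frac{\alpha\log\alpha}{n}\sum_{i\neq j}p_{j|i}\,\one\{|y_i-y_j|>\alpha^{1/4}\}\,\delta_{x_i}.
\end{equation}
Thus $\tau_n(\Omega)/(\alpha\log\alpha)$ is the fraction of torn edges, counted with their weights.

\subsubsection{Notation and assumptions}

The following assumptions are in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item \textbf{Data.} We have $d\geq3$ and $m\geq2$. The set $\Omega\subset\R^d$ is a bounded connected Lipschitz domain. The $x_i$ are i.i.d.\ with density $\rho$, and $\rho,\sigma$ are continuous and positive on $\overline\Omega$.
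\item \textbf{Kernel.} The function $\eta:[0,\infty)\to[0,\infty)$ is nonincreasing, continuous at $0$ and compactly supported, and $\int_{\R^d}\eta(|z|)\,dz=1$.
\item \textbf{Parameters.} The sequences $h=h_n$ and $\alpha=\alpha_n$ satisfy $h\to0$, $nh^d/\log n\to\infty$, $\alpha\to\infty$ and $\alpha h^2\to0$.
\end{enumerate}
\end{assumption}

We write $\kappa_1=\int\eta(|z|)|z_1|\,dz$ and $\kappa_2=\int\eta(|z|)z_1^2\,dz$. We set $\ell(L)=\pi\log L^2$ if $m=2$, and $\ell(L)=1$ if $m\geq3$. The linear map $\Pi:\R^d\to\R^m$ keeps the first $\min\{m,3\}$ coordinates and sets any others to zero. Constants $0<c\leq1\leq C$ do not depend on $n$, and $n$ is always taken large. Weak convergence of measures on $\Omega$ is tested against $C(\overline\Omega)$. Appendix \ref{app} recalls the spaces $SBV^2$ and $GSBV^2$ and the facts (F1)--(F3) that we use about them.

\subsection{Definitions of continuum and nonlocal energies}

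We will work both on $\Omega$ and on small cubes. So let $G\subset\R^d$ be any bounded connected Lipschitz domain, with positive continuous weights $\rho,\sigma$ on $\overline G$.

Nothing in \eqref{eq:En} confines the picture, and clusters may separate by distances much larger than their size. We therefore let limit maps take values in countably many copies of $\R^m$, which we call \emph{sheets}.

\begin{definition}
A \emph{cut map} is a map $U=(\iota,T):G\to\N\times\R^m$ that belongs to $GSBV^2(G;\R^{1+m})$. Here $\N=\{1,2,\dots\}$, and a map $v:G\to\R^m$ is identified with $(1,v)$.

For $u_n:G\to\R^m$ and a measurable $U=(\iota,T)$, we write $u_n\to U$ if there are $b_{n,k}\in\R^m$ such that $|b_{n,k}-b_{n,l}|\to\infty$ for $k\neq l$, and $u_n-b_{n,\iota}\to T$ in measure.
\end{definition}

If $u_n\to U$, then the distances $|u_n(x)-u_n(x')|$ converge in measure to $|T(x)-T(x')|$ on a common sheet, and to infinity across sheets.

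For a finite measure $\mu$ on $\R^m$ let
\[
I(\mu)=\Big\|\frac{d\mu}{dy}\Big\|^2_{L^2(\R^2)}\quad(m=2),\qquad I(\mu)=\iint\frac{d\mu(y)\,d\mu(y')}{|y-y'|^2}\quad(m\geq3),
\]
where $I(\mu)=\infty$ if $m=2$ and $\mu$ has no density. The continuum energy of a cut map is
\begin{equation}\label{eq:Ebeta}
\Ec_\beta[U]=\Ac_\beta[U]+\log\Ic[U],
\end{equation}
where
\[
\Ac_\beta[U]=\kappa_2\int_G|\nabla T|^2\sigma^2\rho\,dx+\beta\kappa_1\int_{J_U}\sigma\rho\,d\Hd,\qquad
\Ic[U]=\sum_kI\big(T_\#(\rho\one_{\{\iota=k\}}dx)\big).
\]
We use the convention $\infty\cdot0=0$. Thus $\Ac_\infty[U]$ is finite exactly when $\iota$ is constant and $T\in H^1$. Note that $\Ic[U]>0$ for every $U$, and that $\Ec_\beta[\Pi]<\infty$. Lemma \ref{lem:approx} will show that the extra sheets do not lower the infimum of $\Ec_\beta$.

We now define the nonlocal energies. For $\theta>0$ let $\omega^\theta(x,z)=\theta\rho(x)\sigma(x)^{-d}\eta\big(|z|/(\theta\sigma(x))\big)$. For a matrix $B$ and a unit vector $\nu$,
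\begin{equation}\label{eq:moments}
\int\omega^\theta(x,z)|Bz|^2dz=\theta^{d+3}\kappa_2\sigma^2\rho\,|B|^2,\qquad\int\omega^\theta(x,z)|z\cdot\nu|\,dz=\theta^{d+2}\kappa_1\sigma\rho .
\end{equation}
We consider densities $\rho_n\to\rho$, converging uniformly on $G$, and kernels $\omega_n(x,z)$ that vanish unless $x,x+hz\in G$ and satisfy the following.
\begin{enumerate}
\item[(K1)] If $x,x+hz\in G$, then $c\one_{\{|z|\leq c\}}\leq\omega_n(x,z)\leq C\one_{\{|z|\leq C\}}$.
\item[(K2)] For each $\theta>1$ and compact $K\subset G$ there is $r>0$ such that, for large $n$, we have $\omega^{1/\theta}(x',z)\leq\omega_n(x,z)\leq\omega^\theta(x',z)$ whenever $x\in K$ and $|x-x'|\leq r$.
\end{enumerate}
For measurable $y,u:G\to\R^m$ we set
\begin{gather*}
A_n(y)=\alpha\iint\omega_n(x,z)\log(1+|y(x+hz)-y(x)|^2)\,dz\,dx,\qquad
Z_n(y)=\iint\frac{\rho_n(x)\rho_n(x')\,dx\,dx'}{1+|y(x)-y(x')|^2},\\
\Ac_n[u]=A_n(Lu),\qquad\Ic_n[u]=\frac{L^2}{\ell(L)}Z_n(Lu).
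\end{gather*}
The graph fits into this framework by the binning argument of \cite[Lemma 3.1]{CCS}.

\begin{lemma}\label{lem:graph}
Almost surely there are $\eps_n\to0$, Borel partitions $\Omega=V_1\cup\dots\cup V_n$ with $V_i\subset B(x_i,\eps_nh)$, and $\rho_n,\omega_n$ as above on $G=\Omega$, none of which depend on $\alpha$, with the following properties. If $y$ is the step function equal to $y_i$ on $V_i$, then
\begin{equation}\label{eq:step}
E_n(Y)=A_n(y)+\log\big(Z_n(y)-\tfrac1n\big)\geq\big(1-\tfrac1\alpha\big)A_n(y)+d\log h-C .
\end{equation}
For every measurable $y:\Omega\to\R^m$,
\begin{equation}\label{eq:sample}
\inf E_n\leq A_n(y)+\log Z_n(y).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eps_n\to0$ with $n(\eps_nh)^d/\log n\to\infty$. The Voronoi cells $W\subset\Omega$ of a maximal $\eps_nh/3$-separated subset of $\Omega$ have diameter less than $\eps_nh$ and volume at least $c(\eps_nh)^d$. By Bernstein's inequality and the Borel--Cantelli lemma, almost surely each $W$ contains $(1+o(1))n\int_W\rho$ sample points, uniformly in $W$. Divide $W$ into sets $V_i$ of equal volume, one for each $x_i\in W$. Then $\rho_n=\sum_i(n|V_i|)^{-1}\one_{V_i}$ tends to $\rho$ uniformly. Define
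\[
\omega_n(x,z)=nh^dp_{j|i}\,\rho_n(x)\rho_n(x+hz)\qquad\text{for }x\in V_i,\ x+hz\in V_j,
\]
using formula \eqref{eq:p} also when $i=j$.

Since $\eta$ is monotone, comparison with integrals gives $cnh^d\leq\deg_i\leq Cnh^d$ for all $i$. It also gives $\deg_i=(1+o(1))n\rho(x_i)h_i^d$, uniformly for $x_i$ in compact subsets of $\Omega$. The first estimate gives (K1). The second gives
\[\omega_n(x,z)=(1+o(1))\rho(x)\sigma(x)^{-d}\eta\big(|z|/\sigma(x_i)+O(\eps_n)\big).\]
This implies (K2), by monotonicity of $\eta$ if $|z|\geq\sqrt{\eps_n}$, and by continuity of $\eta$ at $0$ otherwise.

The identity in \eqref{eq:step} holds by construction. Since $p_{j|i}\leq C/(nh^d)$, Jensen's inequality gives
\[
Z_n(y)-\frac1n\geq ch^d\,\frac1n\sum_{i\neq j}\frac{p_{j|i}}{1+|y_i-y_j|^2}\geq ch^de^{-A_n(y)/\alpha},
\]
which is the inequality in \eqref{eq:step}. For \eqref{eq:sample}, take $y_i=y(\xi_i)$ with $\xi_i$ independent and uniform in $V_i$. By concavity of the logarithm, the mean of $E_n(Y)$ is at most $A_n(y)+\log Z_n(y)$.
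\end{proof}

From now on we work on the event of Lemma \ref{lem:graph} and identify a picture with its step function. All further arguments are deterministic and apply along any subsequence.

For the rest of this section we assume that $\beta_n\to\beta\in(0,\infty]$. Then
\begin{equation}\label{eq:jumpcost}
h\alpha\log L^2\to\beta .
\end{equation}
Indeed, if $\beta<\infty$, then $\log L^2\sim\log\alpha$ by \eqref{eq:scales}. If $\beta=\infty$, we use $L\to\infty$ when $h\alpha\geq1$, and $L^2>\alpha$ when $h\alpha<1$.

\subsection{Consistency for the repulsion}

\begin{lemma}\label{lem:rep}
\begin{enumerate}[(i)]
\item If $u_n\to U$, then $\liminf\Ic_n[u_n]\geq\Ic[U]$.
\item If $v:G\to\R^m$ is measurable, then $\limsup\Ic_n[v]\leq\Ic[v]$.
\item For every $u$, $\Ic_n[u]\geq c\,|\{(x,x'):|u(x)-u(x')|\leq1\}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Ic_n[u]=I_L(u_\#\rho_n)$, where $I_L(\mu)=\ell(L)^{-1}\iint(L^{-2}+|y-y'|^2)^{-1}d\mu\,d\mu$. In (i) we discard the interactions between different sheets. The push-forward of $\rho_n\one_{\{\iota=k\}}$ by $u_n-b_{n,k}$ converges narrowly to $T_\#(\rho\one_{\{\iota=k\}})$. So for (i) it suffices to show that $\liminf I_L(\mu_n)\geq I(\mu)$ when $\mu_n\to\mu$ narrowly. For (ii) it suffices to show that $\limsup I_L(\mu)\leq I(\mu)$. If $m\geq3$, these statements and (iii) hold because the kernels are bounded, continuous and increase to $|y-y'|^{-2}$.

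Let $m=2$. The quantity
\[
g_s(\mu)=\frac s\pi\iint e^{-s|y-y'|^2}d\mu\,d\mu=\int e^{-\pi^2|\xi|^2/s}|\hat\mu(\xi)|^2d\xi
\]
is narrowly continuous, is at most $s\mu(\R^2)^2$, and increases to $I(\mu)$ as $s\to\infty$. Moreover, for fixed $S>0$,
\[
I_L(\mu)=\frac1{\log L^2}\int_0^\infty e^{-s/L^2}g_s(\mu)\frac{ds}s,\qquad\int_S^\infty e^{-s/L^2}\frac{ds}s=\log L^2+O(1).
\]
Hence $(1-o(1))g_S(\mu)\leq I_L(\mu)\leq(1+o(1))I(\mu)+o(1)$, uniformly over measures of bounded mass. This gives (ii). It gives (i) on letting $S\to\infty$, and (iii) on taking $S=1$.
\end{proof}

\subsection{Coercivity and compactness}

Write $f_n(t)=\alpha\log(1+L^2t^2)$, and note that $f_n(t)\leq t^2/h^2$.

\begin{lemma}[Coercivity]\label{lem:coercive}
Let $G'\Subset G$. There are $r_0,C>0$ such that for all $u$ and all $h\leq r\leq r_0$,
\begin{equation}\label{eq:incr}
\frac1{|B_r|}\int_{G'}\int_{B_r}\min\{1,|u(x+\xi)-u(x)|\}\,d\xi\,dx\leq Cr(1+\Ac_n[u]).
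\end{equation}
Consequently,
\begin{equation}\label{eq:coercive}
\Ic_n[u]\geq c(1+\Ac_n[u])^{-d}\qquad\text{whenever }\Ac_n[u]\leq c/h .
\end{equation}
These bounds depend on $\omega_n$ and $\rho_n$ only through the constants in \textup{(K1)} and a lower bound for $\rho_n$.
\end{lemma}

\begin{proof}
We claim that $\min\{1,t\}\leq h+Chf_n(t)$. This is trivial for $t\leq h$. For $h\leq t\leq1/L$ we have $hf_n(t)\geq t^2/(2h)\geq t/2$. By \eqref{eq:jumpcost}, $hf_n(1)\geq c$. Since $f_n$ is concave and increasing on $[1/L,\infty)$, the claim follows.

By (K1), the claim gives \eqref{eq:incr} for radii in $[ch/2,ch]$, with $G'$ replaced by a fixed neighborhood of it. For $r\geq h$, choose an integer $k$ with $r/k\in[ch/2,ch]$. Dividing $\xi$ into $k$ equal steps and using the triangle inequality gives \eqref{eq:incr}.

Finally, fix a ball $G'$ and take $r=c'/(1+\Ac_n[u])$ with $c'$ small. Then $|u(x+\xi)-u(x)|<1$ on at least half of $G'\times B_r$, and Lemma \ref{lem:rep}(iii) gives \eqref{eq:coercive}.
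\end{proof}

\begin{lemma}[Compactness]\label{lem:compact}
If $\sup_n\Ac_n[u_n]<\infty$, then along a subsequence $u_n\to U$ for some measurable $U:G\to\N\times\R^m$.
\end{lemma}

\begin{proof}
Let $\varphi_n$ be uniformly bounded and uniformly Lipschitz. By \eqref{eq:incr}, $\varphi_n(u_n)$ is within $Cr$, in $L^1(G')$, of its average over balls of radius $r$. For fixed $r$ these averages are uniformly Lipschitz. Hence $\varphi_n(u_n)$ is precompact in $L^1(G)$. The same argument in both variables applies to $\arctan|u_n(x)-u_n(x')|$. So along a subsequence,
\[|u_n(x)-u_n(x')|\to\delta(x,x')\in[0,\infty]\qquad\text{for a.e. }(x,x').\]

Call $x$ and $x'$ equivalent if $\sup_n|u_n(x)-u_n(x')|<\infty$. Pass to the limit in \eqref{eq:incr}. For almost every $x$ whose class is null we have $\delta(x,\cdot)=\infty$ a.e., so the set of such $x\in G'$ has measure at most $Cr$ for every small $r$. Thus the classes $P_1,P_2,\dots$ of positive measure cover almost all of $G$.

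Set $\iota=k$ on $P_k$. Pick $a_k\in P_k$ for which $\delta(a_k,\cdot)$ exists a.e., and set $b_{n,k}=u_n(a_k)$. For $l\neq k$ we have $\delta(a_k,\cdot)=\infty$ a.e.\ on $P_l$, so $|b_{n,k}-b_{n,l}|\to\infty$. Along a diagonal subsequence, the truncations of $u_n-b_{n,k}$ at integer levels converge a.e.\ for every $k$. Since $u_n-b_{n,k}$ is pointwise bounded on $P_k$, it converges a.e.\ there to a finite limit $T$.
\end{proof}

\subsection{Consistency of the attraction term}

We call an increment $t=|u(x+hz)-u(x)|$ \emph{short} if $t\leq1/L$, \emph{long} if $t\geq(\log L)^{-2}$, and \emph{medium} otherwise. Given $u_n$, let $\Sc_n$ and $\Mc_n$ be the parts of $\Ac_n[u_n]$ that come from short and medium increments. Let $\Cc_n$ be the measure on $G$ with density
\[\alpha\log\alpha\int\omega_n(x,z)\,\one\{|u_n(x+hz)-u_n(x)|\text{ is long}\}\,dz .\]
If $\beta<\infty$, then $\log L^2\sim\log\alpha$, and so
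\begin{equation}\label{eq:split}
\Ac_n[u_n]\geq\Sc_n+\Mc_n+(1-o(1))\,\Cc_n(G).
\end{equation}
We prove the lower bound first in one dimension.

\begin{lemma}\label{lem:1d}
Let $w_n$ be step functions on a bounded interval $I$, constant on each $[kh,(k+1)h)$, with jumps of sizes $t_k$. Suppose that $w_n\to(\iota,T)$ and $\sup_nh\sum_kf_n(t_k)<\infty$. Then $(\iota,T)$ is piecewise $H^1$ with a finite set $S$ of discontinuities, and
\[
\liminf h\sum_{t_k\textup{ short}}f_n(t_k)\geq\int_I|T'|^2,\qquad\liminf\#\{k:t_k\textup{ long}\}\geq\#S .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:jumpcost}, a long jump has $hf_n(t_k)\geq c$. Starting from any subsequence, we may therefore assume that the number of long jumps is constant and that their positions converge to a finite set $S'$.

Fix $\delta\in(0,1)$. A jump larger than $\delta/L$ has $hf_n(t_k)\geq h\alpha\delta^2/2\geq c\delta^2/\log L$, so there are $O(\log L)$ such jumps. Those which are not long have total size $O(1/\log L)$.

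On a compact interval $I'\subset I\setminus S'$, delete these jumps and interpolate the remaining ones linearly. The resulting function $\tilde w_n$ satisfies $\|\tilde w_n-w_n\|_\infty\to0$. Since $\log(1+s)\geq s/(1+s)$,
\[
\int_{I'}|\tilde w_n'|^2\leq\sum\frac{t_k^2}h\leq(1+\delta^2)\,h\sum f_n(t_k),
\]
where the sums run over the jumps $t_k\leq\delta/L$ within distance $h$ of $I'$. In particular $w_n$ has bounded oscillation on $I'$. Hence $\iota$ is constant there, and $\tilde w_n-b_{n,\iota}\rightharpoonup T$ in $H^1(I')$. We conclude by weak lower semicontinuity, exhausting $I\setminus S'$ and letting $\delta\to0$. The second bound follows from $S\subset S'$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:liminf}
If $u_n\to U$ and $\sup_n\Ac_n[u_n]<\infty$, then $U$ is a cut map and
\[\liminf\Sc_n\geq\kappa_2\int_G|\nabla T|^2\sigma^2\rho\,dx .\]
If $\beta=\infty$, then $\Hd(J_U)=0$. If $\beta<\infty$, then for every nonnegative $\zeta\in C(\overline G)$,
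\[\liminf\int\zeta\,d\Cc_n\geq\beta\kappa_1\int_{J_U}\zeta\sigma\rho\,d\Hd .\]
\end{proposition}

\begin{proof}
We may assume that $u_n-b_{n,\iota}\to T$ a.e. For $a,b\geq0$ and $\eps>0$ let
\[\psi_n(t)=af_n(t)\one\{t\text{ short}\}+bh^{-1}\one\{t\text{ long}\}+\eps f_n(t).\]
By \eqref{eq:jumpcost}, $\psi_n\leq Cf_n$.

1. Fix an open cube $Q\Subset G$ and $z\neq0$. For $q\in z^\perp$ let $I_q=\{t:q+tz\in Q\}$ and $U_q(t)=U(q+tz)$, and let $S_q$ be the set of discontinuities of $U_q$. We claim that
\begin{equation}\label{eq:slice}
\liminf\int_{Q\cap(Q-hz)}\psi_n(|u_n(x+hz)-u_n(x)|)\,dx\geq|z|\int_{z^\perp}\Big(a\int_{I_q}|T_q'|^2dt+b\,\#S_q\Big)dq,
\end{equation}
where the integrand on the right is $+\infty$ unless $U_q$ is locally piecewise $H^1$.

For a.e.\ $q$, the functions $v_n(t)=u_n(q+tz)$ converge to $U_q$. For $\vartheta\in(0,1)$ let $w_n^\vartheta$ equal $v_n((k+\vartheta)h)$ on $[kh,(k+1)h)$. If $I\Subset I_q$, then
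\[
\int_0^1\!\int_I\min\{1,|w_n^\vartheta-v_n|\}\,dt\,d\vartheta\leq\frac1h\int_{-h}^h\int_I\min\{1,|v_n(t+s)-v_n(t)|\}\,dt\,ds\to0,
\]
because $v_n\to U_q$ and translations of $U_q$ are continuous in measure. So every subsequence has a further subsequence along which $w_n^\vartheta\to U_q$ on $I$ for a.e.\ $\vartheta$. The average over $\vartheta$ of $h\sum\psi_n(t_k)$, summed over the jumps of $w_n^\vartheta$ in $I$, is at most $\int_{I_q\cap(I_q-h)}\psi_n(|v_n(t+h)-v_n(t)|)\,dt$. We now apply Lemma \ref{lem:1d}, whose hypothesis is supplied by the term $\eps f_n$. Fatou's lemma in $\vartheta$, the limit $I\uparrow I_q$, and Fatou's lemma in $q$ give \eqref{eq:slice}.

2. Take $a=b=1$. By (K1) and Fatou's lemma, the left side of \eqref{eq:slice} is finite for a.e.\ $z\in B_c$. By (F1), every truncation $U^R$ lies in $SBV(Q)$. Again by (F1), for all $a,b$ and $z$ the right side of \eqref{eq:slice} is at least
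\[a\int_Q|\nabla U^Rz|^2dx+b\int_{J_{U^R}\cap Q}|z\cdot\nu|\,d\Hd .\]

3. Fix $\theta$, $K$ and $r$ as in (K2), and let $Q\subset K$ have diameter at most $r$. For $x\in Q$ we have $\omega_n(x,z)\geq\sup_{x'\in Q}\omega^{1/\theta}(x',z)$. Multiply \eqref{eq:slice} by this supremum and integrate in $z$. By Fatou's lemma and \eqref{eq:moments},
\[
\liminf\int_Q\!\int\omega_n\psi_n\,dz\,dx\geq\theta^{-d-3}\Big(a\kappa_2\int_Q|\nabla U^R|^2\sigma^2\rho\,dx+b\kappa_1\int_{J_{U^R}\cap Q}\sigma\rho\,d\Hd\Big).
\]
Since $\Ac_n[u_n]$ is bounded, this remains true for $\eps=0$. Take $(a,b)=(1,0)$ or $(a,b)=(0,\min_{\overline Q}\zeta)$. Sum over the cubes in $K$ of a grid whose faces meet $J_U$ in an $\Hd$-null set. Then refine the grid, and let $K\uparrow G$, $\theta\to1$ and $R\to\infty$. This shows that $U$ is a cut map and gives both inequalities, since $\alpha\log\alpha=\beta_n/h$.

If $\beta=\infty$, then $h^{-1}\one\{t\text{ long}\}\leq o(1)f_n(t)$ by \eqref{eq:jumpcost}. The same bound then gives $\Hd(J_U)=0$.
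\end{proof}

\begin{lemma}[Upper bound]\label{lem:limsup}
Let $v\in SBV^2(G;\R^m)$ be bounded if $\beta<\infty$, and let $v\in H^1(G;\R^m)$ if $\beta=\infty$. Then $\limsup\Ac_n[v]\leq\Ac_\beta[v]$.
\end{lemma}

\begin{proof}
Extend $v$ to $\R^d$ by (F3). By (F1), for each $z$ and a.e.\ $x$,
\[
f_n(|v(x+hz)-v(x)|)\leq\int_0^1|\nabla v(x+thz)z|^2dt+f_n(2\|v\|_\infty)\,\#\big([x,x+hz]\cap J_v\big).
\]
The last term is absent if $\beta=\infty$. Otherwise $\limsup hf_n(2\|v\|_\infty)\leq\beta$.

For $x$ in a compact set $K\subset G$, bound $\omega_n(x,z)$ by $\omega^\theta(x',z)$, where $x'$ is the relevant point of the segment $[x,x+hz]$. By \eqref{eq:area} and \eqref{eq:moments}, these $x$ contribute at most $\theta^{d+3}\Ac_\beta[v]+o(1)$. By (K1), the remaining $x$ contribute at most $C$ times the mass that $|\nabla v|^2dx+\Hd|_{J_v}$ gives to the $Ch$-neighborhood of $G\setminus K$. This tends to zero as $n\to\infty$ and then $K\uparrow G$, because that measure does not charge $\partial G$.
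\end{proof}

\begin{lemma}\label{lem:approx}
Let $\beta<\infty$. For every cut map $U$ and every $\eps>0$ there is a bounded $v\in SBV^2(G;\R^m)$ with $\Ac_\beta[v]\leq\Ac_\beta[U]+\eps$ and $\Ic[v]\leq\Ic[U]+\eps$.
\end{lemma}

\begin{proof}
Truncating $T$ would concentrate mass and could make $\Ic$ infinite, so we cut off the set where $U$ is large instead. Let $g=\min\{|U|_\infty,2R\}$, where $|\cdot|_\infty$ is the maximum norm on $\R^{1+m}$. By (F2) there is $t\in(R,2R)$ such that $B=\{g>t\}$ has finite perimeter and
\[\Hd(G\cap\partial^*B\setminus J_U)\leq\frac1R\int_G|\nabla T|\,dx .\]
Set $v=T+M\iota e_1$ on $G\setminus B$, and $v(x)=\Pi x$ on $B$. By (F2), $v$ is a bounded $SBV^2$ map whose jumps lie in $J_U\cup\partial^*B$. Hence $\Ac_\beta[v]\leq\Ac_\beta[U]+C|B|+C/R$, with $C$ independent of $M$ and $R$.

As $M\to\infty$, the images of the finitely many pieces move apart, so
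\[\limsup_{M\to\infty}\Ic[v]\leq\Ic[U]+I(\Pi_\#(\rho\one_B)).\]
As $R\to\infty$ we have $|B|\to0$. The last term then tends to zero by dominated convergence, since $\Ic[\Pi]<\infty$.
\end{proof}

Apply \eqref{eq:coercive} and Lemmas \ref{lem:rep}(ii), \ref{lem:limsup} and \ref{lem:approx} with $\rho_n=\rho$ and with $\omega_n$ the restriction of $\omega^1$. For $\beta<\infty$ we obtain
\begin{equation}\label{eq:ccoercive}
\Ic[U]\geq c(1+\Ac_\beta[U])^{-d}\qquad\text{for every cut map }U.
\end{equation}
Thus cuts are paid for linearly in their area and are rewarded only logarithmically. This removes the mechanism behind the nonexistence result \cite[Theorem 4.1]{CHMP}.

\section{Convergence of minimizers and reproducibility}\label{sec:min}

\subsection{Convergence of minimizers}

\begin{theorem}[Continuum limit]\label{thm:main}
Suppose that $h\alpha\log\alpha\to\beta\in(0,\infty]$. Then $\Ec_\beta$ has a minimizer among cut maps on $\Omega$, and almost surely the following hold.
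\begin{enumerate}[(i)]
\item $\inf E_n-\log(\ell(L)L^{-2})\to\min\Ec_\beta$.
\item If $E_n(Y^n)\leq\inf E_n+O(1)$, then every subsequence has a further subsequence along which $Y^n/L\to U$, where $U$ is a cut map with $\Ec_\beta[U]<\infty$.
\item If the $Y^n$ are almost minimizers, then every such $U$ minimizes $\Ec_\beta$. If moreover $\beta<\infty$, then along the same subsequence
\[\tau_n\rightharpoonup\beta\kappa_1\,\sigma\rho\,\Hd|_{J_U}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\tilde E_n=E_n-\log(\ell(L)L^{-2})$. By \eqref{eq:sample} and Lemmas \ref{lem:rep}(ii), \ref{lem:limsup} and \ref{lem:approx},
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\,(\inf\tilde E_n)\leq\inf\Ec_\beta<\infty .
\end{equation}

1. Let $Y^n$ be as in (ii), and let $u_n=Y^n/L$. Then $E_n(Y^n)\leq C$, so \eqref{eq:step} gives $\Ac_n[u_n]\leq C\log(1/h)$. Hence \eqref{eq:coercive} applies, and $\Ic_n[u_n]\geq c(\log(1/h))^{-d}$. In the normalization of $\Ic_n$, the diagonal term $1/n$ in \eqref{eq:step} becomes $L^2/(n\ell(L))\leq1/(nh^2)\leq h$, which is negligible in comparison. Therefore
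\begin{equation}\label{eq:tilde}
\tilde E_n(Y^n)=\Ac_n[u_n]+\log\Ic_n[u_n]+o(1)\geq\Ac_n[u_n]-d\log(1+\Ac_n[u_n])-C,
\end{equation}
and $\Ac_n[u_n]$ is bounded. By Lemma \ref{lem:compact}, $u_n\to U$ along a subsequence. By Proposition \ref{prop:liminf}, \eqref{eq:split} and Lemma \ref{lem:rep}(i), $U$ is a cut map with $\Ec_\beta[U]\leq\liminf\tilde E_n(Y^n)$. This proves (ii). For almost minimizers, comparison with \eqref{eq:upper} shows that $U$ is a minimizer and proves (i).

2. Let $\beta<\infty$ and let the $Y^n$ be almost minimizers. By \eqref{eq:split} and \eqref{eq:tilde},
\[\limsup\big(\Sc_n+\Cc_n(\Omega)+\log\Ic_n[u_n]+\Mc_n\big)\leq\Ec_\beta[U].\]
The lower limits of the first three terms are at least the three terms of $\Ec_\beta[U]$. Hence $\Mc_n\to0$ and $\Cc_n(\Omega)\to\beta\kappa_1\int_{J_U}\sigma\rho\,d\Hd$. Applying Proposition \ref{prop:liminf} to both $\zeta$ and $\|\zeta\|_\infty-\zeta$, we obtain $\Cc_n\rightharpoonup\beta\kappa_1\sigma\rho\,\Hd|_{J_U}$.

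3. It remains to compare $\Cc_n$ with $\tau_n$. Every long edge is torn and no short edge is. A torn medium edge has $\alpha\log(1+|y_i-y_j|^2)\geq\frac12\alpha\log\alpha$, so such edges contribute at most $2\Mc_n$ to the mass of $\tau_n$. Since $V_i\subset B(x_i,\eps_nh)$, it follows that $\tau_n-\Cc_n\rightharpoonup0$.
\end{proof}

\begin{remark}
Part (ii) does not require global optimization. The linear picture $y_i=L\Pi x_i$ has bounded attraction. Its step function differs uniformly by $o(1)$ from $L\Pi$, so its energy is $\inf E_n+O(1)$ by Lemma \ref{lem:rep}(ii). Hence the outputs of any method that starts from this picture and decreases the energy are precompact, and their limits have cuts of finite area.
\end{remark}

\subsection{Reproducibility of the cuts}

The energy $\Ec_\beta$ is not convex, so Theorem \ref{thm:main} alone would allow different samples to be cut in different places. We now show that this is exceptional. The proof is a Baire category argument in the spirit of Mazur's theorem on generic differentiability. For $f\in C(\overline\Omega)$ let $\rho_f=e^f/\int_\Omega e^f$.

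\begin{theorem}[Reproducibility]\label{thm:generic}
Let $\beta\in(0,\infty)$. There is a dense $G_\delta$ set of $f\in C(\overline\Omega)$ for which the following holds with $\rho=\rho_f$ and $\sigma=\rho^{-1/d}$. All minimizers of $\Ec_\beta$ have the same jump set $J$, up to $\Hd$-null sets. Consequently, if $h\alpha\log\alpha\to\beta$, then almost surely every sequence of almost minimizers satisfies
\[\tau_n\rightharpoonup\beta\kappa_1\,\rho^{1-1/d}\,\Hd|_J\]
along the full sequence.
\end{theorem}

\begin{proof}
Write $\Ec^f=\Ac^f+\log\Ic^f$ for the energy with density $\rho_f$, and let $\Phi(f)=\min\Ec^f$. If $\|f'-f\|_\infty\leq\eps$, then
\[\Ec^{f'}[U]\leq\Ec^f[U]+(e^{2\eps}-1)\Ac^f[U]+4\eps .\]
By \eqref{eq:ccoercive}, $\Ac^f$ is bounded on minimizers, uniformly for $f$ in bounded sets. So $\Phi$ is locally Lipschitz.

Let $U$ have finite energy and let $\zeta\in C(\overline\Omega)$. We claim that
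\begin{equation}\label{eq:Theta}
\Ec^{f+t\zeta}[U]=\Ec^f[U]+t\int\zeta\,d\Theta_U+o(t),
\end{equation}
where $\Theta_U$ is a finite signed measure, independent of $\zeta$, whose singular part is
\[\big(1-\tfrac1d\big)\beta\kappa_1\rho_f^{1-1/d}\,\Hd|_{J_U}.\]
For $\Ac^f$ this follows by differentiating under the integrals. The normalization of $\rho_f$ contributes only a multiple of $\rho_f\,dx$. The repulsion $\Ic$ is a quadratic form in the density. Its bilinear form $\mathcal B$ satisfies $|\mathcal B(g\rho_f,g'\rho_f)|\leq\|g\|_\infty\|g'\|_\infty\Ic^f[U]$ and $\mathcal B(g\rho_f,\rho_f)=\int gV\rho_f\,dx$ with $V\in L^1$. Here $V(x)$ is the density (if $m=2$) or the Riesz potential (if $m\geq3$) of the image measure on sheet $\iota(x)$, evaluated at $T(x)$. So the repulsion contributes an absolutely continuous measure, and \eqref{eq:Theta} follows.

For $\zeta\in C(\overline\Omega)$ and $k\in\N$ let
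\[
O_{\zeta,k}=\big\{f:\ 2\Phi(f)-\Phi(f+t\zeta)-\Phi(f-t\zeta)<t/k\ \text{ for some }t\in(0,1/k)\big\}.
\]
This set is open. It is dense because $\Phi$ is differentiable at almost every point of every line with direction $\zeta$. By Baire's theorem, the intersection of these sets over all $k$ and a countable dense family of $\zeta$ is a dense $G_\delta$.

Let $f$ lie in this intersection, and let $U,U'$ minimize $\Ec^f$. Use $U$ as a competitor for $f+t\zeta$, and $U'$ as a competitor for $f-t\zeta$. By \eqref{eq:Theta},
\[2\Phi(f)-\Phi(f+t\zeta)-\Phi(f-t\zeta)\geq t\int\zeta\,d(\Theta_{U'}-\Theta_U)+o(t).\]
Hence $\int\zeta\,d(\Theta_{U'}-\Theta_U)\leq0$ for every $\zeta$ in the family. By symmetry and density, $\Theta_U=\Theta_{U'}$. Comparing singular parts gives $J_U=J_{U'}$ up to a null set. The last assertion follows from Theorem \ref{thm:main}, since all subsequential limits of $\tau_n$ agree.
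\end{proof}

\section{Microstructure below the threshold}\label{sec:micro}

We now let $\beta_n\to0$. If the data are magnified by $1/\beta_n$, then the bandwidth and the associated picture scale become
\[\tilde h=\frac1{\alpha\log\alpha},\qquad\tilde L=\frac1{\tilde h\sqrt\alpha}=\sqrt\alpha\log\alpha .\]
Since $\tilde h\alpha\log\alpha=1$, every cube with side of order $\beta_n$ is in the critical regime of Section \ref{sec:scaling}.

\subsection{The cell problem}

For $a,b,g>0$ and cut maps on $Q_R=(0,R)^d$, let
\[
F_{a,b,g}(R)=\inf_U\Big\{a\int_{Q_R}|\nabla T|^2dx+b\,\Hd(J_U)+g\,\Ic[U]\Big\},
\]
where $\Ic$ is taken with $\rho\equiv1$.

\begin{lemma}\label{lem:cell}
There is $e_*=e_*(d,m)\in(0,\infty)$ such that
\[\lim_{R\to\infty}\frac{F_{a,b,g}(R)}{R^d}=\sup_{R>0}\frac{F_{a,b,g}(R)}{R^d}=e_*\,(a\,b^{d-2}g)^{1/d}.\]
\end{lemma}

\begin{proof}
Let $F=F_{1,1,1}$. Since $I(\mu+\mu')\geq I(\mu)+I(\mu')$, restriction to subcubes shows that $F$ is nondecreasing and that $F(kR)\geq k^dF(R)$ for $k\in\N$. Hence $F(R)/R^d$ tends to its supremum $e_*$. By \eqref{eq:ccoercive}, $e_*\geq F(1)>0$. Placing unit cubes on disjoint families of sheets gives $F(k)\leq k^d(F(1)+d)$, so $e_*<\infty$.

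In general, put $t=(ab^{d-2}g)^{1/d}$, $s=b/t$ and $\gamma^2=ts^2/a$. The substitution $T(x)=\gamma\tilde T(x/s)$ multiplies the three terms by $\gamma^2s^{d-2}$, $s^{d-1}$ and $s^{2d}\gamma^{-2}$. All three coefficients become $ts^d$, so $F_{a,b,g}(R)=ts^dF(R/s)$.
\end{proof}

\subsection{The tearing law}

For positive $\zeta\in C(\overline\Omega)$, define
\[
\Lambda_\zeta=e_*(\kappa_2\kappa_1^{d-2})^{1/d}\int_\Omega\zeta^{1-2/d}\sigma\rho^{1+1/d}dx,\qquad\Lambda=\Lambda_1,\qquad N_n=\frac{\beta_n^d\,\ell(\tilde L)}{\tilde L^2}.
\]
For $m=2$ we have $N_n\sim\pi h^d(\alpha\log\alpha)^{d-1}$.

\begin{theorem}[Tearing law]\label{thm:law}
Suppose that $h\alpha\log\alpha\to0$. Then almost surely
\begin{equation}\label{eq:value}
\inf E_n-\log N_n\to d-1+d\log(\Lambda/d),
\end{equation}
and every sequence of almost minimizers satisfies
\begin{equation}\label{eq:law}
\tau_n\rightharpoonup(d-2)\,\frac{\sigma\rho^{1+1/d}\,dx}{\int_\Omega\sigma\rho^{1+1/d}} .
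\end{equation}
In particular, the fraction of torn edges is $(d-2+o(1))/(\alpha\log\alpha)$.
\end{theorem}

For $\sigma=\rho^{-1/d}$ the limit in \eqref{eq:law} is $(d-2)\rho\,dx$. The modes of the density are then torn at the same rate per data point as the valleys between them.

\begin{proof}
After a translation, $\Omega\subset(0,\infty)^d$. For $y:\Omega\to\R^m$ write $W_n(y)=Z_n(y)/N_n$. Fix $R\geq1$, and tile space by the cubes $Q^k=\beta_n(Rk+Q_R)$, $k\in\mathbb Z^d$. The substitution $x=\beta_n(Rk+\xi)$ carries $\rho_n$, $\omega_n$ and $y/\tilde L$ to $Q_R$. Let $\Ac_n^k$ and $\Ic_n^k$ be the resulting energies on $Q_R$, with parameters $\tilde h$ and $\tilde L$. The pairs with both ends in $Q^k$ contribute
\begin{equation}\label{eq:local}
\beta_n^d\Ac_n^k\ \text{ to }A_n(y),\qquad\beta_n^d\Ic_n^k\ \text{ to }W_n(y).
\end{equation}
Along the sequence of cubes containing a fixed $x\in\Omega$, the results of Section \ref{sec:scaling} apply with $G=Q_R$, $\beta=1$ and the constant weights $\rho(x),\sigma(x)$.

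1. \emph{Upper bound.} Fix $\lambda,\eps>0$. For $x\in\overline\Omega$ let $H_x$ be the cell functional with
\[(a,b,g)=(\kappa_2\sigma^2\rho,\ \kappa_1\sigma\rho,\ \lambda\rho^2)(x).\]
By Lemma \ref{lem:approx} and compactness of $\overline\Omega$, there are finitely many bounded maps $v_l\in SBV^2(Q_R;\R^m)$ of finite energy such that $\min_lH_x[v_l]\leq\inf H_x+\eps$ for every $x$. For each cube $Q^k$ that meets $\Omega$, let $v^k$ be the best of these maps at some point of $Q^k\cap\Omega$.

We must now arrange the cubes in one picture, keeping different cubes apart without making the edges between them too long. Let $\Gamma:\mathbb Z_{\geq0}^d\to\mathbb Z_{\geq0}$ be the Morton order, the bijection that interleaves binary digits. For $M\geq1+4\max_l\|v_l\|_\infty$, set
\[y(x)=\tilde L\big(v^k(\xi)+M\Gamma(k)e_1\big)\qquad\text{on }Q^k\cap\Omega .\]

The quantities $\Ac_n^k+\lambda\Ic_n^k$ are bounded uniformly in $n$ and $k$, by the upper bound in (K1) and Lemmas \ref{lem:rep}(ii) and \ref{lem:limsup}. The cubes that meet $\partial\Omega$ have vanishing total volume. So by \eqref{eq:local}, the same two lemmas, the reverse Fatou lemma and Lemma \ref{lem:cell}, the pairs within cubes contribute to $A_n+\lambda W_n$ at most
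\[R^{-d}\int_\Omega(\inf H_x+\eps)\,dx+o(1)\leq\Lambda\lambda^{1/d}+\eps|\Omega|+o(1).\]

Points in different cubes $Q^k,Q^{k'}$ are mapped at least $\frac12\tilde LM|\Gamma(k)-\Gamma(k')|$ apart. Since $\Gamma$ is injective and $\sum j^{-2}<\infty$, these pairs contribute at most $C(R\beta_n)^d/(\tilde LM)^2$ to $Z_n$. They therefore contribute at most $CR^d/M^2$ to $W_n$.

It remains to bound the attraction between cubes. For $j\geq0$, the pairs $(x,x+hz)$ separated by the grid of mesh $2^jR\beta_n$ have $\omega_n$-measure at most
\[\frac{Ch}{2^jR\beta_n}=\frac{C2^{-j}}{R\,\alpha\log\alpha}.\]
If $j$ is the largest level at which a pair is separated, then $|\Gamma(k)-\Gamma(k')|<2^{d(j+1)}$. Hence, with a constant $C_M$ depending on $M$, these pairs contribute to $A_n$ at most
\[\sum_{j\geq0}\frac{C2^{-j}}{R\log\alpha}\big(\log\tilde L^2+C_M(j+1)\big)\leq\frac CR+o(1),\]
where $C$ does not depend on $R$, $M$ or $\eps$.

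Now apply \eqref{eq:sample} together with $\log W\leq\lambda W-1-\log\lambda$. Let $n\to\infty$, $M\to\infty$, $\eps\to0$ and $R\to\infty$, in this order. With $\lambda=(d/\Lambda)^d$ we obtain the upper bound in \eqref{eq:value}.

2. \emph{A priori bounds.} Let $Y^n$ be almost minimizers, and write $A_n$ and $W_n$ for their energies. By Step 1, $E_n(Y^n)\leq d\log h+C\log\alpha$. Hence $A_n\leq C\log\alpha$ by \eqref{eq:step}. Take $R=1$ in \eqref{eq:local}. At least half of the cubes contained in $\Omega$ satisfy $\Ac_n^k\leq CA_n$, and $CA_n=o(1/\tilde h)$. Applying \eqref{eq:coercive} on these cubes gives
\[W_n\geq c(1+A_n)^{-d}\geq c(\log\alpha)^{-d}.\]
Since $nN_n\geq\alpha$, the diagonal term in \eqref{eq:step} is negligible, and
\begin{equation}\label{eq:AW}
E_n(Y^n)-\log N_n=A_n+\log W_n+o(1).
\end{equation}
As in \eqref{eq:tilde}, it follows that $A_n$, $W_n$ and $1/W_n$ are bounded.

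3. \emph{Lower bound.} Define $\Sc_n$, $\Mc_n$ and $\Cc_n$ on $\Omega$ as before, now calling an edge short if its length in the picture is at most $1$, and long if it is at least $\tilde L/(\log\tilde L)^2$. As in \eqref{eq:split},
\begin{equation}\label{eq:split2}
A_n\geq\Sc_n+\Mc_n+(1-o(1))\,\Cc_n(\Omega).
\end{equation}
Let $\Sc_n^k$ and $\Cc_n^k$ be the corresponding rescaled quantities on $Q_R$. Fix $\lambda,\eps>0$ and a positive $\zeta\in C(\overline\Omega)$. For $x\in Q^k\subset\Omega$ let
\[\Psi_n(x)=\Sc_n^k+\big(\inf\nolimits_{Q^k}\zeta\big)\,\Cc_n^k(Q_R)+\lambda\Ic_n^k+\eps\Ac_n^k,\]
and let $\Psi_n=0$ elsewhere. Discarding the pairs in different cubes gives
\[\Sc_n+\int\zeta\,d\Cc_n+\lambda W_n+\eps A_n\geq R^{-d}\int_\Omega\Psi_n\,dx .\]
Along any subsequence on which $\Psi_n(x)$ is bounded, so is $\Ac_n^k$. Thus Lemma \ref{lem:compact}, Proposition \ref{prop:liminf} and Lemma \ref{lem:rep}(i) give, for a.e.\ $x$,
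\[\liminf\Psi_n(x)\geq F_{a,b,g}(R),\qquad(a,b,g)=(\kappa_2\sigma^2\rho,\ \zeta\kappa_1\sigma\rho,\ \lambda\rho^2)(x).\]
Apply Fatou's lemma, and let $\eps\to0$ and $R\to\infty$. By Lemma \ref{lem:cell},
\[\liminf\Big(\Sc_n+\int\zeta\,d\Cc_n+\lambda W_n\Big)\geq\Lambda_\zeta\lambda^{1/d}.\]
Along a subsequence on which $W_n$ converges, take $\lambda=1/\lim W_n$. We conclude that
\begin{equation}\label{eq:lower}
\liminf\Big(\Sc_n+\int\zeta\,d\Cc_n+\log W_n\Big)\geq\min_{\lambda>0}\big(\Lambda_\zeta\lambda^{1/d}-1-\log\lambda\big)=d-1+d\log(\Lambda_\zeta/d).
\end{equation}

4. \emph{Conclusion.} Take $\zeta=1$ in \eqref{eq:lower}. Together with Step 1, \eqref{eq:AW} and \eqref{eq:split2}, this proves \eqref{eq:value}. It also shows that $\Mc_n\to0$, and that $\Sc_n+\Cc_n(\Omega)+\log W_n$ converges to the right side of \eqref{eq:value}. Subtract this limit from \eqref{eq:lower} with $\zeta=1+t\varphi$, where $\varphi\in C(\overline\Omega)$ and $|t|$ is small. We get
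\[
\liminf_{n\to\infty}\ t\int\varphi\,d\Cc_n\geq d\log\frac{\Lambda_{1+t\varphi}}\Lambda=t\,(d-2)\frac{\int\varphi\,\sigma\rho^{1+1/d}}{\int\sigma\rho^{1+1/d}}+O(t^2).
\]
Letting $t\to0$ from both sides shows that $\Cc_n$ converges weakly to the right side of \eqref{eq:law}. Finally, $\tau_n-\Cc_n\rightharpoonup0$, exactly as in Step 3 of the proof of Theorem \ref{thm:main}.
\end{proof}

Since $\alpha$ may grow arbitrarily slowly, the law applies to a fixed exaggeration.

\begin{corollary}\label{cor:fixed}
Almost surely the following holds. If for each fixed $\alpha>1$ the pictures $Y^{n,\alpha}$ are almost minimizers as $n\to\infty$, then
\[\lim_{\alpha\to\infty}\ \limsup_{n\to\infty}\ \big|\tau_n(\Omega)-(d-2)\big|=0 .\]
\end{corollary}

\begin{proof}
Otherwise there are $\eps>0$, $\alpha_j\to\infty$ and $n_j\to\infty$ for which the deviation exceeds $\eps$, while both $h_{n_j}\alpha_j\log\alpha_j$ and the gap to the infimum are at most $1/j$. The event in Lemma \ref{lem:graph} does not depend on $\alpha$, so this contradicts Theorem \ref{thm:law}.
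\end{proof}

The law also shows that the cuts in Section \ref{sec:min} do occur.

\begin{corollary}\label{cor:cuts}
If $U_\beta$ is any minimizer of $\Ec_\beta$, then
\[\lim_{\beta\to0}\ \beta\kappa_1\int_{J_{U_\beta}}\sigma\rho\,d\Hd=d-2 .\]
In particular, for small $\beta$ every minimizer has cuts, with total area of order $1/\beta$.
\end{corollary}

\begin{proof}
For fixed $\beta$, choose $\alpha_n$ with $\beta_n=\beta$. Then $L=\tilde L/\beta$, and Theorem \ref{thm:main}(i) reads
\[\inf E_n-\log N_n\to\min\Ec_\beta-(d-2)\log\beta .\]
By \eqref{eq:value} and a diagonal argument, the right side has a finite limit as $\beta\to0$. Let $C_\beta$ be the cut term of $\Ec_\beta[U_\beta]$. Using $U_\beta$ as a competitor for $\Ec_{t\beta}$, with $t>0$ fixed, gives
\[(t-1)C_\beta\geq\min\Ec_{t\beta}-\min\Ec_\beta=(d-2)\log t+o(1).\]
Let $\beta\to0$, and then let $t\to1$ from both sides.
\end{proof}

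\section{Conclusion and future work}\label{sec:conclusion}

For data of dimension at least three, exaggerated t-SNE changes character when $h\alpha\log\alpha$ is of order one. Above this threshold, the limit of the optimal picture has no cuts. At the threshold it solves a Mumford--Shah problem with repulsion, and for a generic density its cuts do not depend on the sample. Below the threshold the cuts fill the domain, and the fraction of torn edges depends to leading order only on $\alpha$ and the dimension of the data.

\subsection{Future work}

\begin{itemize}
\item[(Q1)] What is the limit for $\alpha=1$? Our proofs use the separation between short and long edges, which is lost when $\alpha$ is bounded.
\item[(Q2)] When $m=2$, do the clusters of exact minimizers stay at bounded rescaled distances, so that one sheet suffices? The energy $\Ec_\beta$ does not see the relative positions of disjoint clusters. We expect them to be selected by a correction of order $1/\log\alpha$.
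\item[(Q3)] What is the optimal microstructure? For $d=3$ and $m=2$, one can cut space into slabs of thickness $t$, as in \cite[Theorem 4.1]{CHMP}, and project each slab with magnification $\gamma$. This gives $e_*\leq\min_{\gamma,t}(2\gamma^2+1/t+t/\gamma^2)=3\cdot2^{1/3}$. Does equality hold?
\item[(Q4)] Do these results extend to bounded perplexity, with homogenized constants in place of $\kappa_1$ and $\kappa_2$?
\end{itemize}

\appendix

\section{Special functions of bounded variation}\label{app}

We refer to \cite{AFP} for this material. A map $v\in SBV(G;\R^k)$ has an approximate gradient $\nabla v$ and a countably rectifiable jump set $J_v$ with unit normal $\nu$. It lies in $SBV^2$ if $\int|\nabla v|^2+\Hd(J_v)<\infty$. For a measurable map $U$, let $U^R$ be obtained by clipping each coordinate to $[-R,R]$. We say that $U\in GSBV^2$ if every $U^R$ lies in $SBV^2$ and $\int|\nabla U^R|^2+\Hd(J_{U^R})$ is bounded in $R$. We then set $\nabla U=\lim_R\nabla U^R$ and $J_U=\bigcup_{R\in\N}J_{U^R}$. Inclusions of jump sets are understood up to $\Hd$-null sets.

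\begin{itemize}
\item[(F1)] \emph{Slicing} \cite[Section 3.11]{AFP}. Let $v$ be bounded. Suppose that, for $d$ linearly independent vectors $z$, the slices $t\mapsto v(q+tz)$ lie in $SBV$ for a.e.\ $q\in z^\perp$, with total variation integrable in $q$. Then $v\in SBV$. Conversely, if $v\in SBV$ and $z\neq0$, then almost every slice lies in $SBV$, has derivative $\nabla v\,z$, and jumps exactly where the line meets $J_v$. For Borel $g\geq0$,
\begin{equation}\label{eq:area}
|z|\int_{z^\perp}\ \sum_{t:\,q+tz\in J_v}g(q+tz)\,dq=\int_{J_v}g\,|z\cdot\nu|\,d\Hd .
\end{equation}
\item[(F2)] \emph{Coarea and gluing} \cite[Theorems 3.40 and 3.84, Section 3.10]{AFP}. A Lipschitz function of an $SBV$ map lies in $SBV$ and has no new jumps. For scalar $g\in SBV(G)$, almost every set $\{g>t\}$ has finite perimeter, and
\[\int_\R\Hd\big(G\cap\partial^*\{g>t\}\setminus J_g\big)\,dt=\int_G|\nabla g|\,dx .\]
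If $v,w\in SBV$ are bounded and $B$ has finite perimeter, then $v\one_{G\setminus B}+w\one_B$ lies in $SBV$, with jumps in $J_v\cup J_w\cup\partial^*B$.
\item[(F3)] \emph{Extension.} By reflection in Lipschitz charts and a partition of unity, a bounded $v\in SBV^2(G)$ extends to a bounded map in $SBV^2(\R^d)$ with $\Hd(J_v\cap\partial G)=0$. Likewise, a map in $H^1(G)$ extends to a map in $H^1(\R^d)$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{AHK} S.~Arora, W.~Hu and P.~K.~Kothari. An analysis of the t-SNE algorithm for data visualization. \emph{Conference on Learning Theory}, 2018.
\bibitem{AF} A.~Auffinger and D.~Fletcher. Equilibrium distributions for t-distributed stochastic neighbour embedding. arXiv preprint, 2023.
\bibitem{BBK} J.~N.~B\"ohm, P.~Berens and D.~Kobak. Attraction-repulsion spectrum in neighbor embeddings. \emph{J. Mach. Learn. Res.} 23, 2022.
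\bibitem{CM} T.~T.~Cai and R.~Ma. Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{CHMP} J.~Calder, Z.~Huang, R.~Murray and A.~Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041, 2026.
\bibitem{CCS} M.~Caroccia, A.~Chambolle and D.~Slep\v{c}ev. Mumford--Shah functionals on graphs and their asymptotics. \emph{Nonlinearity} 33, 2020. arXiv:1906.09521.
\bibitem{Ch} A.~Chambolle. Image segmentation by variational methods: Mumford and Shah functional and the discrete approximations. \emph{SIAM J. Appl. Math.} 55, 1995.
\bibitem{Fr} M.~Friedrich. A compactness result in $GSBV^p$ and applications to $\Gamma$-convergence for free discontinuity problems. \emph{Calc. Var. Partial Differential Equations} 58, 2019.
\bibitem{Go} M.~Gobbino. Finite difference approximation of the Mumford--Shah functional. \emph{Comm. Pure Appl. Math.} 51, 1998.
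\bibitem{GM} M.~Gobbino and M.~G.~Mora. Finite-difference approximation of free-discontinuity problems. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 131, 2001.
\bibitem{HM} N.~Haridas and R.~Murray. On the abundance of critical points of the t-SNE energy. arXiv:2609.04379, 2026.
\bibitem{HR} G.~Hinton and S.~Roweis. Stochastic neighbor embedding. \emph{Advances in Neural Information Processing Systems} 15, 2002.
\bibitem{KB} D.~Kobak and P.~Berens. The art of using t-SNE for single-cell transcriptomics. \emph{Nat. Commun.} 10, 2019.
\bibitem{LS} G.~C.~Linderman and S.~Steinerberger. Clustering with t-SNE, provably. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{vdMH} L.~van der Maaten and G.~Hinton. Visualizing data using t-SNE. \emph{J. Mach. Learn. Res.} 9, 2008.
\bibitem{MN} M.~Morini and M.~Negri. Mumford--Shah functional as $\Gamma$-limit of discrete Perona--Malik energies. \emph{Math. Models Methods Appl. Sci.} 13, 2003.
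\bibitem{MS} D.~Mumford and J.~Shah. Optimal approximations by piecewise smooth functions and associated variational problems. \emph{Comm. Pure Appl. Math.} 42, 1989.
\bibitem{MP} R.~Murray and A.~Pickarski. Large data limits and scaling laws for tSNE. arXiv:2410.13063, 2024.
\end{thebibliography}

\end{document}
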